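# Linear Convergence of Gradient Descent Beyond the Edge of Stability for Two-Layer Linear Networks with General Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence proofs for gradient descent (GD) on over-parametrized linear networks either keep the step size below the stability limit $2/\lambda$, where $\lambda$ is the sharpness, or treat scalar, rank-one or decoupled models. We go past this limit for two-layer networks of finite width, with arbitrary input data and general initialization. Let $K$ be the largest eigenvalue of $X^\top X$ and let $\sigma$ bound the spectral norms of the initial weights, so that $\lambda\le 2K\sigma^2$, with equality for isotropic weights. When the initialization is imbalanced and large compared with the target, we prove linear convergence to a global minimum for step sizes up to $16/(9K\sigma^2)$. This is $3.55/\lambda$ in the isotropic case, and the constant depends neither on the dimensions nor on the condition number. The proof replaces the descent lemma by a Gramian of the hidden features that decreases even while the loss grows. We also show that the limit $4/\lambda$, known for a single training sample, fails for data arbitrarily close to whitened.

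## 1 INTRODUCTION

Neural networks are often trained with step sizes at which the loss is not monotone [Cohen et al., 2021]. If the step size exceeds $2/\lambda$ at initialization, the loss first grows by orders of magnitude, the sharpness drops, and training then converges. This is the *catapult* phase of [Lewkowycz et al., 2020]. No model that is linear in its parameters behaves in this way, so it is a benefit of over-parametrization that analyses based on a descent lemma cannot see.

**Table 1: Settings of earlier results and of this paper.**

| | step size | data | initialization |
|---|---|---|---|
| [Arora et al., 2018, Du et al., 2018] | small | whitened | nearly balanced |
| [Xu et al., 2023, Xu et al., 2025, Zhang and Peyré, 2026] | loss must decrease | **general** | **imbalanced** |
| [Lewkowycz et al., 2020] | **beyond $2/\lambda$** | one sample | wide, random |
| [Wang et al., 2022, Liang and Montúfar, 2025, Moon, 2026] | **beyond $2/\lambda$** | whitened | scalar, rank one or decoupled |
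| This paper | **beyond $2/\lambda$** | **general** | **imbalanced**, large scale |

**Prior work** The difference between the Gram matrices of two adjacent layers, called the *imbalance*, is conserved by gradient flow (GF) and controls its rate [Min et al., 2022]. [Xu et al., 2023] carry this argument to GD, for general data, by bounding the drift of the imbalance. [Xu et al., 2025] and [Zhang and Peyré, 2026] treat more general losses. All three require the loss to decrease at every iteration.

Larger steps are understood in special models. [Lewkowycz et al., 2020] derive the range $2/\lambda<\eta<4/\lambda$ for one sample and discuss several samples heuristically. [Meltzer and Liu, 2023] obtain sufficient conditions from the decay of the total weight norm. [Wang et al., 2022] and [Moon, 2026] prove convergence for scalar and certain rank-one factorizations. [Liang and Montúfar, 2025] find the exact critical step size of scalar factorization and extend it to initializations that decouple. The analyses of [Damian et al., 2023, MacDonald and Vidal, 2026] cover more models but are local. We know of no global result beyond $2/\lambda$ for general data and weights that are not aligned with them.

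**Paper contributions** We find a monotone quantity for GD that holds for any data matrix. With a zero target it gives convergence from every initialization, at every width, whenever $\eta K\sigma^2<16/9$ (Theorem 3.1). Combining it with the imbalance, we prove linear convergence for targets that are small compared with the initialization (Theorem 3.2). This includes Gaussian networks whose width is linear in the rank of the data (Corollary 3.1). Finally, we show that $16/9$ cannot be raised to the single-sample value $2$ (Theorem 4.1).

**Notation** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $\preceq$ for the Loewner order. A superscript $+$ denotes the next iterate. "Almost every" refers to Lebesgue measure.

## 2 GRADIENT FLOW FOR TWO-LAYER LINEAR NETWORKS

We consider

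$$L(W_1,W_2)=\ell(W_1W_2),\qquad \ell(W)=\tfrac12\|Y-XW\|_F^2,$$

with $W_1\in\mathbb R^{n\times h}$ and $W_2\in\mathbb R^{h\times m}$. Projecting onto the row and column spaces of $X$ changes the loss by a constant and discards only weights that never move [Xu et al., 2023, Appendix A]. We therefore assume that $X\in\mathbb R^{n\times n}$ is invertible, so $n$ is the rank of the data. Set

$$H=XX^\top,\quad K=\|H\|_2,\quad \kappa=K/\lambda_{\min}(H),\quad W_*=X^{-1}Y,\quad \sigma=\max_i\|W_i(0)\|_2 .$$

Along a trajectory we use

$$W=W_1W_2,\quad F=XW,\quad E=Y-F,\quad G=X^\top E=-\nabla\ell(W),$$

$$A=XW_1W_1^\top X^\top,\quad B=W_2^\top W_2,\quad Z=\begin{pmatrix}W_1\\W_2^\top\end{pmatrix}.$$

Over-parametrization multiplies the gradient by the operator $\tau(G)=W_1W_1^\top G+GB$. The tangent kernel is $\Theta(E)=X\tau(X^\top E)=AE+HEB$. We call $\lambda=\lambda_{\max}(\Theta)$ the *sharpness*. At a global minimum it equals the top eigenvalue of the Hessian. We have $\lambda(0)\le2K\sigma^2$, with equality if $W_1W_1^\top$ and $B$ start at $\sigma^2I$.

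**Imbalance** Let $D=W_1^\top W_1-W_2W_2^\top$ and $\delta=\sigma_{n+m}(D)$. The nonzero eigenvalues of $D$ are those of $\operatorname{diag}(I_n,-I_m)ZZ^\top$. Hence $\delta>0$ exactly when $Z$ has full row rank, which is generic for $h\ge n+m$. In that case $D$ has $n$ positive and $m$ negative eigenvalues. Since $-W_2W_2^\top\preceq D\preceq W_1^\top W_1$,

$$\lambda_{\min}(\tau)\ge2\delta,\qquad \delta\ge\lambda_{\min}(ZZ^\top),\qquad \prod_{i\le n+m}\sigma_i(D)=\det ZZ^\top. \tag{1}$$

GF conserves $D$, and so converges exponentially when $\delta(0)>0$ [Min et al., 2022].

**A monotone Gramian** Suppose $Y=0$, which is the limit of a large initialization. Under GF,

$$\dot B=-2E^\top E,\qquad \dot A=-(HEE^\top+EE^\top H).$$

Thus $B$ decreases, but $A$ need not unless the data are whitened. However, the Gramian $\int_0^\infty e^{-sH}Ae^{-sH}\,ds$ has derivative $-EE^\top$, and so decreases for any data. Unlike conservation of $D$, this law has a discrete counterpart at large step sizes.

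## 3 CONVERGENCE OF GRADIENT DESCENT FOR TWO-LAYER LINEAR NETWORKS

GD with step sizes $0<\eta_t\le\eta$ is

$$W_1^+=W_1+\eta_tGW_2^\top,\qquad W_2^+=W_2+\eta_tW_1^\top G .$$

### 3.1 Challenges in the Analysis of Large Step Sizes

Beyond $2/\lambda$ the iterates leave the initial sublevel set, and $D$ changes by an amount comparable to itself. Both of the usual ways to bound the weights are therefore lost. We use instead the exact updates

$$B^+=B+\eta_t(E^\top Y+Y^\top E)-\eta_tE^\top(2I-\eta_tA)E, \tag{2}$$

$$A^+=A+\eta_t(HEY^\top+YE^\top H)-\eta_t\big(HEE^\top+EE^\top H-\eta_tHEBE^\top H\big). \tag{3}$$

In (2), as long as $\eta\|A\|_2<2$, each iteration spends a part of $B$ proportional to the loss. Since $B\succeq0$, the losses are then summable up to the target terms, whether or not they are monotone. The difficulty is to keep $\eta\|A\|_2$ below $2$, because the last term of (3) is indefinite. The following lemma does this using the discrete Gramian.

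**Lemma 3.1.** *Let $0\prec H\preceq I$, $\Sigma\succeq0$ and $0<\beta<16/9$. If*

$$0\preceq A\preceq\beta H-(H\Sigma+\Sigma H-\beta H\Sigma H),$$

*then $\|A\|_2\le a(\beta)<2$, where $a(\beta)=\beta$ for $\beta\le3/2$ and $a(\beta)=\frac12+(4-2\beta)^{-1/2}$ otherwise.*

### 3.2 General Bounds and Linear Convergence

The target enters (2) and (3) through the accumulated gradient $\Lambda(t)=\sum_{k<t}\eta_kG(k)$.

**Theorem 3.1** (Uniform bounds). *Let $\beta<16/9$, and suppose that*

$$\eta K\big(\sigma^2+2\|W_*\|_2\|\Lambda(t)\|_2\big)\le\beta\quad\text{for all }t\le t_0. \tag{4}$$

*Then for all $t\le t_0$,*

$$\eta\|A(t)\|_2\le a(\beta),\qquad B(t)+(2-a(\beta))\sum_{k<t}\eta_kE(k)^\top E(k)\preceq\frac{\beta}{\eta K}I .$$

*In particular, if $Y=0$, $\eta_t\equiv\eta$ and $\eta K\sigma^2\le\beta$, then for every $X$, every width and every initialization,*

$$\sum_{t\ge0}L(t)\le\frac{\|W_2(0)\|_F^2}{2\eta\,(2-a(\beta))}.$$

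For a nonzero target we must bound $\Lambda$, and this requires some imbalance to survive. One step multiplies $\det ZZ^\top$ by $\prod_i(1-\eta_t^2\sigma_i(G)^2)^2$, so rank is lost exactly when some $\eta_t\sigma_i(G)$ equals one. We call the step sizes *$\gamma$-nonresonant* if

$$|1-\eta_t\sigma_i(G(t))|\ge\gamma\quad\text{for all }t\text{ and }i .$$

We give three ways to meet this condition in §3.3.

**Theorem 3.2** (Linear convergence). *For $m\ge1$, $0<b<16/9$ and $0<\gamma\le1/2$, there is a constant $C=C(m,b,\gamma)$ with the following property. Suppose that*

$$\eta K\sigma^2\le b,\qquad \eta K\delta(0)\ge\gamma,\qquad \eta K\sqrt\kappa\,\|W_*\|_2\le1/C. \tag{5}$$

*Let the step sizes $\eta_t\in[\eta/2,\eta]$ be $\gamma$-nonresonant, with $\eta_t=\eta$ whenever $\eta\|G(t)\|_2\le1/2$. Then*

$$\inf_t\delta(t)\ge\frac{\delta(0)}C,\qquad \sum_{t\ge0}L(t)\le\frac{C}{\eta^2K}.$$

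*Moreover, the weights converge to a global minimum, and $L(t)=O(q^t)$ for some $q<1$.*

The constant $C$ is independent of the data, the input dimension and the width. It grows exponentially with the number $m$ of outputs. The rate $q$ depends on the trajectory, since the final sharpness can be arbitrarily close to $2/\eta$.

**Comparison with earlier bounds** The step sizes of [Xu et al., 2023, Theorem 3.1] satisfy both $\eta<2/\lambda(0)$ and $\eta\le\sigma^2/(8\kappa L(0))$. Theorem 3.2 removes both restrictions. When $L(0)$ is of order $mK\sigma^4$, removing the second gains a factor of order $m\kappa$. In exchange, the last condition in (5) asks for a large initialization. The dynamics are still far from linear: the sharpness must fall by a constant factor, as the next result shows.

**Proposition 3.1.** *Let $\eta_t\equiv\eta$ and $\eta K\|W_*\|_2<1$. The set of initializations from which GD converges linearly to a global minimum with $\Theta\succ0$ and $\lambda\ge2/\eta$ has measure zero.*

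### 3.3 Step Size Schemes

A constant step size works in the whole range for generic initializations of large scale.

**Proposition 3.2.** *Fix any $X$ and $Y$, any $h\ge n+m$ and $0<b<16/9$. For almost every $Z$ with $\|W_1\|_2,\|W_2\|_2\le1$, there is $s_0$ such that the following holds for all $s\ge s_0$. GD started at $sZ$ with $\eta_t\equiv b/(Ks^2)$ converges linearly to a global minimum with $\lambda<2/\eta$.*

In a smaller range, which still exceeds the stability limit, resonance cannot occur at all.

**Proposition 3.3.** *Let $b<5/4$, $\gamma\le1/25$ and $\eta K\|W(0)\|_2\le0.9$. If (5) holds with a large enough $C(m,b,\gamma)$, then the constant step size $\eta$ is $\gamma$-nonresonant, and Theorem 3.2 applies.*

Finally, resonance can always be avoided by an arbitrarily small adjustment.

**Algorithm 1.** Fix $0<\gamma\le1/(8m)$. At iteration $t$, take the largest $\eta_t\in\{(1-4j\gamma)\eta:j=0,\dots,m\}$ such that $|1-\eta_t\sigma_i(G(t))|\ge\gamma$ for all $i$.

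**Claim 3.1.** *Algorithm 1 is well defined, and Theorem 3.2 applies to it under (5). It uses $\eta_t\ne\eta$ in at most $C'm$ iterations, where $C'$ depends only on $b$.*

**Corollary 3.1** (Catapult phase on general data). *Initialize with independent $\mathcal N(0,1)$ entries, so that $\lambda(0)\approx2Kh$, and let $\eta=c/(2Kh)$ with $2<c<32/9$. There is $C=C(m,c,\gamma)$ such that, if*

$$h\ge C\big(n+\sqrt\kappa\,\|W_*\|_2\big),$$

*then with probability at least $1-2e^{-h/C}$ we have $\eta\lambda(0)>2$ and Algorithm 1 converges linearly to a global minimum. If $c<5/2$, so does GD with constant step size, and its limit satisfies $\eta\lambda<2$.*

## 4 TIGHTNESS OF THE STEP SIZE

For whitened data and $Y=0$, equations (2) and (3) show that $A$ and $B$ decrease whenever $\eta K\sigma^2<2$. This is the limit $4/\lambda$. The scalar network with $W_1=W_2$ diverges above it. One might therefore expect the gap between $16/9$ and $2$ to be an artifact of our proof. Part of it is not.

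**Theorem 4.1.** *For every $\kappa_0>1$ there are $X\in\mathbb R^{3\times3}$ with $\kappa\le\kappa_0$, an initialization with $m=3$, $h=6$, $W_1W_1^\top=B=\sigma^2I$ and $\delta(0)>0$, and a constant step size $\eta<4/\lambda(0)$ such that $L(t)\to\infty$ for $Y=0$. Divergence persists for all nearby initializations and all sufficiently small targets.*

The best constant valid for all data thus lies in $[16/9,2)$. The example starts from the chaotic dynamics on the boundary of the scalar convergence region [Liang and Montúfar, 2025]. Three different modes merge there, and a slight anisotropy of the data pushes one combination of them outward.

## 5 CONCLUSIONS

GD on two-layer linear networks converges well beyond the stability limit for arbitrary input data. The reason is that a Gramian of the features bounds the weights without any decrease of the loss. The exact critical constant remains open. Our treatment of nonzero targets also needs a large, full-rank initialization, and its constant is exponential in the number of outputs.

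## A PROOF OF LEMMA 3.1 AND THEOREM 3.1

In all appendices we take $\eta=K=1$. This is achieved by replacing $X,W_i,Y,\eta_t$ with $X/\sqrt K$, $\sqrt{\eta K}\,W_i$, $\eta\sqrt K\,Y$ and $\eta_t/\eta$.

*Proof of Lemma 3.1.* Let $T=I-\beta H$. Its eigenvalues lie in $[1-\beta,1)$, so $\|T\|_2<1$. The hypothesis reads

$$A\preceq I-T-\beta^{-1}(\Sigma-T\Sigma T).$$

Multiply by $T^k$ on both sides and sum, as in the standard solution of the discrete Lyapunov equation. The last term telescopes, giving

$$\sum_{k\ge0}T^kAT^k\preceq(I+T)^{-1}-\beta^{-1}\Sigma\preceq(I+T)^{-1}.$$

For $|\zeta|<1$ we have $(I+\zeta T)^{-1}=\sum_k(-\zeta)^kT^k$. By Cauchy–Schwarz, for every vector $x$,

$$\|A^{1/2}(I+\zeta T)^{-1}x\|^2\le\frac1{1-\zeta^2}\sum_k\|A^{1/2}T^kx\|^2\le\frac{x^\top(I+T)^{-1}x}{1-\zeta^2}.$$

Therefore

$$A\preceq\varphi(T),\qquad \varphi(z)=\frac{(1+\zeta z)^2}{(1-\zeta^2)(1+z)}.$$

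The function $\varphi$ is convex for $z>-1$, so it suffices to evaluate it at $1-\beta$ and $1$.

- If $\beta\le3/2$, take $\zeta=\beta-1$. The two values are $\beta$ and $\beta/(4-2\beta)\le\beta$.
- Otherwise, put $u=\sqrt{4-2\beta}$ and take $\zeta=1/(1+u)$. Both values equal $\frac12+\frac1u$, which is below $2$ exactly when $\beta<16/9$. □

*Proof of Theorem 3.1.* We use induction on $t$. Let $\Sigma=\sum_{k<t}\eta_kE(k)E(k)^\top$ and $\Lambda=\Lambda(t)$. Since $Y=XW_*$, the target terms in (3) sum to $X(\Lambda W_*^\top+W_*\Lambda^\top)X^\top$. Also $A(0)\preceq\sigma^2H$. By (4), these two contributions add up to at most $\beta H$.

The induction hypothesis gives $\eta_kB(k)\preceq\beta I$ for $k<t$. Summing (3) therefore yields the hypothesis of Lemma 3.1, and $\|A(t)\|_2\le a(\beta)$. Summing (2) yields

$$B(t)+(2-a(\beta))\sum_{k<t}\eta_kE(k)^\top E(k)\preceq B(0)+\Lambda^\top W_*+W_*^\top\Lambda\preceq\beta I .$$

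For $Y=0$, take the trace of the first inequality. □

## B PROOF OF THEOREM 3.2

Fix $\beta\in(b,16/9)$. Below, $C_1$ denotes constants that depend only on $m,\beta,\gamma$ and may change from line to line. We may assume $\|Y\|_2\le\|W_*\|_2\le1$. We prove (4) for all $t_0$ by induction. It holds for $t_0=0$, so assume it for some $t_0$.

**Step 1: Total loss.** Theorem 3.1 gives $\|A(t)\|_2,\|B(t)\|_2\le2$, and hence $\|E(t)\|_2\le3$, for $t\le t_0$. Since $\eta_t\ge1/2$, it also gives

$$\sum_{t\le t_0}\|E(t)\|_F^2\le\frac{2m\beta}{2-a(\beta)}+9m. \tag{6}$$

**Step 2: The imbalance survives.** We have

$$D^+-D=\eta_t^2\big(W_2G^\top GW_2^\top-W_1^\top GG^\top W_1\big),$$

whose nuclear norm is at most $(\|A\|_2+\|B\|_2)\|E\|_F^2$. Thus $\|D(t)-D(0)\|_*\le C_1$ for $t\le t_0$. In particular, $\|W_1(t)\|_2^2\le\|D(t)\|_2+\|B(t)\|_2\le C_1$.

By [Mirsky, 1960], $\sum_i|\sigma_i(D(t))-\sigma_i(D(0))|\le\|D(t)-D(0)\|_*$. Since $\delta(0)\ge\gamma$,

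$$\prod_{i<n+m}\frac{\sigma_i(D(t))}{\sigma_i(D(0))}\le e^{C_1/\gamma}. \tag{7}$$

Next, the update can be written as

$$Z^+=\begin{pmatrix}I&\eta_tG\\\eta_tG^\top&I\end{pmatrix}Z,$$

which multiplies $\det ZZ^\top$ by $\prod_i(1-\eta_t^2\sigma_i(G)^2)^2$. For $x\ge0$ with $|1-x|\ge\gamma$ we have $\log|1-x^2|\ge-C_1x^2$. By nonresonance and (6), the determinant is at least $1/C_1$ times its initial value. Combining this with (1) and (7) gives

$$\delta(t)\ge\delta(0)/C_1,\qquad \|\tau_t^{-1}\|\le C_1\qquad(t\le t_0).$$

**Step 3: The accumulated gradient.** Let $R_t=W_*-W(t)$, so that $\|R_t\|_F\le\sqrt\kappa\,\|E(t)\|_F$. The product satisfies $R_t-R_{t+1}=\eta_t\tau_t(G)+\eta_t^2GW^\top G$. Applying $\tau_t^{-1}$ and summing by parts,

$$\Lambda(t_0)=\tau_0^{-1}R_0-\tau_{t_0}^{-1}R_{t_0}+\sum_{t<t_0}\Big[(\tau_{t+1}^{-1}-\tau_t^{-1})R_{t+1}-\eta_t^2\tau_t^{-1}(GW^\top G)\Big].$$

By Step 2, $\|\tau_{t+1}^{-1}-\tau_t^{-1}\|\le C_1\|E(t)\|_F$. Hence (6) gives $\|\Lambda(t_0)\|_F\le C_1\sqrt\kappa$, and so $\|\Lambda(t_0+1)\|_2\le C_1\sqrt\kappa+3$. If $C$ in (5) is large enough, (4) holds at time $t_0+1$. This closes the induction and proves the two inequalities of the theorem.

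**Step 4: Rate.** Since $E(t)\to0$, eventually $\eta_t=1$. The kernel $\Theta_t$ is uniformly positive definite. For $C$ large, $\langle Y,\Theta_t^{-1}Y\rangle=\langle W_*,\tau_t^{-1}W_*\rangle\le1/4$. Lemma C.1 now applies. □

## C SUMMABLE LOSSES DECAY LINEARLY

The only delicate case is a limit at which $\Theta$ has the eigenvalue $2$. Oscillations lower the sharpness [Damian et al., 2023]. A slowly decaying oscillation would thus have to approach such a limit from the unstable side, which turns out to be impossible.

**Lemma C.1.** *Consider a bounded trajectory with $\eta_t=1$ and $\sum_tL(t)<\infty$. Suppose that $\inf_t\lambda_{\min}(\Theta_t)>0$ and $\langle Y,\Theta_t^{-1}Y\rangle\le1/4$. Then $Z(t)$ converges, and $L(t)=O(q^t)$ for some $q<1$.*

*Proof.* Unmarked norms are Frobenius norms. Let $\mathcal J_Z$ be the derivative of the quadratic map $Z\mapsto F$. Then $\mathcal J_ZZ'=\mathcal J_{Z'}Z$, $\Theta=\mathcal J_Z\mathcal J_Z^*$, and

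$$\mathcal J_Z^*E=\hat EZ,\qquad \hat E:=\begin{pmatrix}0&X^\top E\\E^\top X&0\end{pmatrix}.$$

The GD step is $\Delta=\hat EZ$. Put $r_t=\|E(t)\|$, $s_t=\sum_{k\ge t}r_k^2$ and $\epsilon_t=r_t+s_t$. We may assume that $r_t>0$ for all $t$.

**Step 1: Convergence.** Let $\Xi=\Theta^{-1}E$ and $\tilde Z=Z+\hat\Xi Z$. From $E^+=(I-\Theta)E+O(r^2)$ we get $\Xi^+=\Xi-E+O(r^2)$. Hence

$$\tilde Z^+-\tilde Z=\mathcal J_Z^*(E+\Xi^+-\Xi)+\hat\Xi^+\hat EZ=O(r^2),\qquad F(\tilde Z)=Y+O(r^2). \tag{8}$$

So there is a limit $Z_\infty$ with $\tilde Z=Z_\infty+O(s)$ and $Z=Z_\infty+O(\epsilon)$. Consequently $E^+=(I-\Theta_\infty)E+O(\epsilon r)$.

**Step 2: The slow case.** Split $E=E^{\rm s}+E^{\rm c}+E^{\rm u}$ according to the eigenvalues of $\Theta_\infty$ below, at and above $2$. For some $q<1$, the map $I-\Theta_\infty$ contracts the first part by $q$, negates the second, and expands the third by at least $1/q$.

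If $E^{\rm u}$ were the largest part at a late time, it would stay largest and grow, which is impossible. If $E^{\rm s}$ is largest at all late times, the loss decays linearly. It remains to exclude the case where $E^{\rm c}$ is largest at a late time, and then at all later times.

In that case the ratios $\chi^{\rm s}=\|E^{\rm s}\|/\|E^{\rm c}\|$ and $\chi^{\rm u}=\|E^{\rm u}\|/\|E^{\rm c}\|$ are at most one and satisfy

$$\chi^{\rm s}_{t+1}\le q\chi^{\rm s}_t+O(\epsilon_t),\qquad \chi^{\rm u}_t\le q\chi^{\rm u}_{t+1}+O(\epsilon_t).$$

Both tend to zero, so $r_{t+1}/r_t\to1$. It follows that $r^2=o(s)$, $\epsilon^2=o(s)$ and $\epsilon_{t+1}/\epsilon_t\to1$. Iterating the two inequalities now gives $\chi^{\rm s},\chi^{\rm u}=O(\epsilon)$. Thus

$$E-E^{\rm c},\quad E+E^+,\quad \Xi-E/2\quad\text{are all }O(\epsilon r)=o(s). \tag{9}$$

**Step 3: Drift along the minima.** Write $\mathcal J=\mathcal J_{Z_\infty}$, let $\Pi$ be the orthogonal projector onto $\ker\mathcal J$, and set $\zeta=\Pi(\tilde Z-Z_\infty)$. By (8), $\mathcal J(\tilde Z-Z_\infty)=o(s)$. By (8) and (9), with $\bar Z=Z+\Delta/2$,

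$$\bar Z=Z_\infty+\zeta+o(s),\qquad \zeta^+-\zeta=-\tfrac12\Pi\hat E^2Z_\infty+o(r^2). \tag{10}$$

Since $\mathcal JZ_\infty=2Y$, we have $\|(I-\Pi)Z_\infty\|^2=4\langle Y,\Theta_\infty^{-1}Y\rangle\le1$. Therefore

$$\langle Z_\infty,\Pi\hat E^2Z_\infty\rangle\ge\|\hat EZ_\infty\|^2-r\|\hat EZ_\infty\|=(2-\sqrt2+o(1))\,r^2 .$$

Summing (10) from $t$ to infinity gives $\|\zeta_t\|\ge cs_t$ for some $c>0$ and all large $t$.

**Step 4: Contradiction.** The identities

$$E^+-E=-\mathcal J_{\bar Z}\Delta,\qquad \Delta^+-\Delta=(\hat E^+-\hat E)\bar Z+\tfrac12(\hat E^++\hat E)\Delta$$

are exact. Using $\|\Delta+\Delta^+\|^2\ge0$ and (9),

$$\|\Delta^+\|^2-\|\Delta\|^2\ge2\langle\Delta,\Delta-\Delta^+\rangle-4\|\Delta\|^2=2\big(\|\mathcal J_{\bar Z}\Delta\|^2-2\|\Delta\|^2\big)+o(sr^2).$$

Now $\Delta=\mathcal J^*E^{\rm c}+O(\epsilon r)$, and $\mathcal J^*E^{\rm c}$ lies in the kernel of $\mathcal J^*\mathcal J-2I$. Hence $\|\mathcal J\Delta\|^2-2\|\Delta\|^2=O(\epsilon^2r^2)=o(sr^2)$, and $\mathcal J\Delta=2E+o(r)$. By (10),

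$$\|\mathcal J_{\bar Z}\Delta\|^2-2\|\Delta\|^2=4\langle\zeta,\hat E^2Z_\infty\rangle+o(sr^2)=4\big(\|\zeta\|^2-\|\zeta^+\|^2\big)+o(sr^2).$$

Summing from a large $t$ to infinity yields $-\|\Delta_t\|^2\ge8\|\zeta_t\|^2-o(s_t^2)>0$, a contradiction. □

## D PROOFS OF THE REMAINING RESULTS OF SECTION 3

*Proof of Proposition 3.1.* We follow the covering argument of [Lee et al., 2016], with a direct estimate that also handles $\lambda=2$.

Fix $q\in(0,1)$. Let $Z_*$ be a global minimum with $\Theta_*\succ0$ and $\lambda\ge2$, and let $P$ be the spectral projector of $\Theta_*$ for $[2,\infty)$. Assume $\|(I-\Theta_*)(I-P)\|\le q$. Let $\mathcal B$ be the closed set of initializations with $\|Z(t)-Z_*\|_F\le\epsilon$ and $\|E(t)\|_F\le\epsilon q^t$ for all $t$. We claim that $\mathcal B$ is null for small $\epsilon$.

We can write $E^+=(I-\Theta_*+\mathcal N(Z))E$, with $\mathcal N$ polynomial and $\mathcal N(Z_*)=0$. For two trajectories starting in $\mathcal B$, the differences $e$ of the residuals and $z$ of the weights satisfy

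$$e^+=(I-\Theta_*)e+O(\epsilon\|e\|+\epsilon q^t\|z\|),\qquad z^+=z+O(\|e\|+\epsilon\|z\|).$$

Suppose that

$$\|Pe\|\ge\max\{\|(I-P)e\|,\ \sqrt\epsilon\,q^t\|z\|\}>0. \tag{11}$$

After one step, the left side is at least $(1-O(\sqrt\epsilon))\|Pe\|$ and the maximum is at most $(q+O(\sqrt\epsilon))\|Pe\|$. So (11) persists, and $e$ decays more slowly than $q^t$. This contradicts the definition of $\mathcal B$.

At $t=0$, condition (11) holds whenever $z\ne0$ is parallel to $\mathcal J_{Z_*}^*E_1$, where $E_1$ is a top eigenvector of $\Theta_*$. Every line in that direction thus meets $\mathcal B$ at most once, and $\mathcal B$ is null by Fubini's theorem.

For each rational $q$, countably many of the open $\epsilon$-balls cover all such minima. Every trajectory in the statement eventually enters one of the corresponding sets $\mathcal B$. Finally, the Jacobian determinant of the GD map is a polynomial, and it is nonzero at $Z=0$ because $\|X^\top Y\|_2<1$. Preimages of null sets are therefore null. □

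*Proof of Proposition 3.2.* After normalization, the initialization $\sqrt b\,Z$ is fixed and the target tends to zero as $s\to\infty$.

First take $Y=0$. Each $\det(I-G(t)^\top G(t))$ is a polynomial in $Z$ that equals one at $Z=0$. For almost every $Z$, none of these polynomials vanishes and $\delta(0)>0$. Theorem 3.1 gives $G(t)\to0$, so the trajectory is $\gamma$-nonresonant for some $\gamma>0$. By Theorem 3.2 and Proposition 3.1, for almost every $Z$ it converges to a point $Z_\infty$ with $0\prec\Theta\prec2I$.

On a ball around $Z_\infty$ we have $\|I-\Theta\|\le q<1$. There, for any target,

$$\|E^+\|_F\le(q+O(\|E\|_F))\|E\|_F,\qquad \|Z^+-Z\|_F=O(\|E\|_F).$$

A trajectory that comes close enough to $Z_\infty$ with a small enough residual thus stays in the ball and converges linearly. By continuity at a fixed late time, this happens for all small targets. □

*Proof of Proposition 3.3.* Run Appendix B with $\beta=5/4$. Nonresonance is needed there only at times $t<t_0$, when $A,B\preceq\beta I$. It suffices to show that $\|F\|_2\le0.95$ is preserved at such times, since then $\|G\|_2\le0.96$ for small $Y$. We have

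$$F^+=F-AF-HFB+HFF^\top F+O(\|Y\|_2).$$

Put $c(x)=\frac12(\beta+x/\beta)$ and $\rho(x)=\frac12(\beta-x/\beta)$. Since $FF^\top/\beta\preceq A\preceq\beta I$, the matrix $A-c(FF^\top)$ lies between $\pm\rho(FF^\top)$. Hence

$$\|(A-c(FF^\top))F\|_2\le\max_{x\ge0}\sqrt{\rho(x)}\cdot\max_{x\ge0}\sqrt{x\rho(x)}=\beta^2/4,$$

where the maxima are over $x\le\beta^2$. The same bound holds for $\|F(B-c(F^\top F))\|_2$. Replace $A$ and $B$ by $c(FF^\top)$ and $c(F^\top F)$, and use $\|H-I/2\|_2\le1/2$. Up to $O(\|Y\|_2)$,

$$\|F^+\|_2\le\frac{25}{32}+\max_{0\le x\le1}\Big|\frac1{16}-\frac x{10}\Big|\sqrt x+\frac12\max_{0\le x\le1}\Big(\frac58-\frac{3x}5\Big)\sqrt x\le\frac{25}{32}+\frac3{80}+\frac18<0.95 .\qquad\square$$

*Proof of Claim 3.1.* If a singular value $s$ excluded two candidates $\eta'$ and $\eta''$, then $s>1/2$ and $|\eta'-\eta''|s<2\gamma$. But the candidates are at least $4\gamma$ apart. There are $m+1$ candidates and at most $m$ singular values, so one candidate remains. The step is changed only if $\|G\|_2>1/2$, and (6) bounds the number of such iterations. □

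*Proof of Corollary 3.1.* There is an absolute constant $C_0$ such that, for $0<\epsilon<1$ and $h\ge C_0(n+m)/\epsilon^2$, we have $\|ZZ^\top/h-I\|_2\le\epsilon$ with probability at least $1-2e^{-\epsilon^2h/C_0}$ [Vershynin, 2018, Theorem 4.6.1]. On this event,

$$\sigma^2\le(1+\epsilon)h,\quad \delta(0)\ge(1-\epsilon)h,\quad \|W(0)\|_2\le\epsilon h,\quad \lambda(0)\ge2(1-\epsilon)Kh$$

in the original units. Choose $\epsilon$ small in terms of $c$, and apply Claim 3.1 and Propositions 3.3 and 3.1. □

## E PROOF OF THEOREM 4.1

Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$. Take $H=I-\epsilon\Pi$, $X=H^{1/2}$, $Y=0$ and $\eta=1$. With $\Phi=\operatorname{diag}(2\pi/9,\,8\pi/9,\,14\pi/9)$, initialize

$$W_1=\sqrt2\,[\,I,\ 0\,],\qquad W_2^\top=\sqrt2\,[\,\cos\Phi,\ \sin\Phi\,].$$

Then $\kappa=1/(1-\epsilon)$, $\delta(0)>0$ and $\eta\lambda(0)=4$. We show that, for arbitrarily small $\epsilon$, the trajectory enters an open escape region in finite time. This event survives small changes of $Y$ and of the initialization. Shrinking the initialization slightly then proves the theorem.

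**Step 1: An escape region.** Let $e=\|E\|_2$ and $\nu=\|A\|_2+\|B\|_2$. Suppose that $H\succeq I/2$, $\|Y\|_2\le1$, and

$$e>20,\qquad \nu<e^2/10. \tag{12}$$

The update

$$E^+=HEE^\top E+E-AE-HEB-HEY^\top E$$

gives $e^+\ge e^3/2-e-e^3/10-e^2\ge e^3/3$. Also $\nu^+\le(1+e)^2\nu<(e^+)^2/10$. So (12) persists and the loss diverges.

**Step 2: Three modes merge.** At $\epsilon=0$, equations (2) and (3) keep $A=B=2I$, while $F$ is diagonal and $F^+=F^3-3F$. Thus

$$F(0)=2\cos\Phi=:\operatorname{diag}(f_1,f_2,f_3),\qquad F(1)=-I,\qquad F(2)=2I .$$

Let $\Omega(t)$ be the derivative of $A(t)+B(t)$ in $\epsilon$ at zero. Differentiating (2) and (3) gives

$$\Omega(0)=-2\Pi,\qquad \Omega^+=\Omega+F\Omega F-\Pi F^2-F^2\Pi .$$

Hence $\Gamma:=\frac12\Omega(2)-\Pi$ has entries $-\frac13\big(4+(f_i+f_k)^2\big)$. The $f_i$ are distinct, so through their Vandermonde matrix $-3\Gamma$ is congruent to

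$$\begin{pmatrix}4&0&1\\0&2&0\\1&0&0\end{pmatrix}.$$

This matrix has negative determinant, so $\Gamma$ has a positive eigenvalue.

**Step 3: Amplification.** Put

$$P=\tfrac12(XW_1+W_2^\top),\quad Q=\tfrac12(XW_1-W_2^\top),\quad S=PP^\top,\quad \Xi=S-2I-\epsilon\Pi .$$

By Step 2, $Q(2)=O(\epsilon)$. Since $S=\frac12(A+B)-QQ^\top$, we also have $\Xi(2)=\epsilon\Gamma+O(\epsilon^2)$.

The symmetric and antisymmetric parts of $F$ are $F_s=S-QQ^\top$ and $F_a=QP^\top-PQ^\top$. In these terms,

$$P^+=P-F_sP+F_aQ+\tfrac\epsilon2\Pi FW_2^\top,\qquad Q^+=Q+F_sQ-F_aP+\tfrac\epsilon2\Pi FW_2^\top .$$

The linear map $Q\mapsto F_aP$ is self-adjoint with spectrum in $[0,2\|S\|_2]$. So while $\Xi$, $Q$ and $\epsilon$ are small,

$$\|Q^+\|_F\le4\|Q\|_F+O(\epsilon),\qquad \Xi^+=5\Xi+O(\|\Xi\|_F^2+\|Q\|_F^2+\epsilon^2).$$

By induction, as long as $5^k\epsilon$ is below a small absolute constant,

$$Q(k+2)=O(4^k\epsilon),\qquad \Xi(k+2)=5^k\epsilon\,\Gamma+O\big((5^k\epsilon)^2\big).$$

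Fix a small $\theta>0$, set $\epsilon=\theta\,5^{-k}$, and let $k\to\infty$. Along a subsequence, the state at time $k+2$ converges to a point with $Q=0$ and $\|S\|_2>2$.

From that point, the dynamics with $\epsilon=0$ satisfy $A=B=F=S$ and $S^+=S(I-S)^2$. So $\|S\|_2\to\infty$, and (12) holds after finitely many steps. By continuity, the trajectories with large $k$ in the subsequence reach (12) as well. □
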